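\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,url}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}

\title{On Random Primes, Rounded Log-Loss Scores\\ and (Still No) Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One Log-Loss score is known to reveal all $n$ binary labels of a hidden dataset. The existing guarantees, however, need either $\Omega(n)$ bits in some predicted probability or $\Omega(n\log n)$ bits in the score. In this paper, we prove that $O_\varepsilon(\log n)$ bits per prediction and $(1+\varepsilon)n$ bits of the score suffice. The first bound is optimal up to a constant factor and the second up to the factor $1+\varepsilon$. The result is unconditional, holds for any fixed number of classes with the corresponding optimal rate, and allows the query to stay within $n^{-1/2}$ of the output of any given model. Under the quasi-Riemann hypothesis, we determine the precision that a randomized adversary with clipped predictions needs up to an additive constant: it is $n+\frac12\log_2 n+O(1)$ bits. We also give a polynomial-time attack with floating-point predictions, and tight bounds on the number of queries when the scores or the predictions are too short for one query.
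\end{abstract}

\section{Introduction}
Competitions and privacy audits commonly keep their labels secret while publishing an aggregate score for each submitted set of predictions. When that score is the Log-Loss, the labels are not safe. \citet{aggarwal2020} built prediction vectors whose scores are in 1-1 correspondence with the $2^n$ labelings of $n$ datapoints, first from twin primes and then, without any conjecture, from binary representations.

These theorems read the score with infinite precision. Later work \citep{aggarwal2021,aggarwal2022} allows error in the score, using two constructions. In the first, the odds of the predictions are distinct primes. Each prediction then takes $O(\log n)$ bits, but the proven gap between scores is only $e^{-\Theta(n\log n)}$. In the second, the log-odds are proportional to $1,2,\dots,2^{n-1}$. The scores are then evenly spaced, but the predictions are long. Indeed, a non-zero log-odds of a fraction with denominator at most $Q$ has absolute value between $1/Q$ and $\ln Q$, so this construction needs $Q\ln Q\ge 2^{n-1}$.

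Consider, then, a careful curator. She accepts only probabilities of $O(\log n)$ bits, rejects submissions that are far from the output of a reasonable model, and rounds the score until it is barely longer than the list of labels.

\textit{Can a single query still recover every label?}

We show that it can. Our results are as follows.
\begin{itemize}
\item For $K$ classes, fractions of $O_{K,\varepsilon}(\log n)$ bits, close to any given predictions, keep all $K^n$ scores at least $K^{-(1+\varepsilon)n}$ apart (Theorem~\ref{thm:main}). This is our main result. The exponent is optimal up to $\varepsilon$.
\item If the Riemann zeta function has a zero-free half-plane $\Re z>\theta$ with $\theta<1$, a randomized adversary needs only $n+\frac12\log_2n+O(1)$ bits of the score. This is optimal for predictions bounded away from $0$ and $1$ (Theorem~\ref{thm:sharp}). No other result uses this hypothesis.
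\item If tiny floating-point probabilities are accepted, an explicit vector can be decoded in polynomial time from $n+\log_2n+3$ bits (Theorem~\ref{thm:float}).
\item A randomized adversary still needs only $(1+\varepsilon)n$ bits when the predictions must have $O_\varepsilon(\log n)$ binary or decimal places (Theorem~\ref{thm:grid}). For shorter scores or shorter predictions, we give matching upper and lower bounds on the number of queries (Corollary~\ref{cor:queries} and Theorem~\ref{thm:exact}).
\end{itemize}
Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:grid} concern the information in the score. Their queries are built in polynomial time, but we decode them by exhaustive search.

\subsection{Related Work}
\citet{whitehill2018} introduced label inference from a Log-Loss oracle. The closest work to ours is that of \citet{aggarwal2020,aggarwal2021,aggarwal2022}, to whom we owe both the encoding by primes and the encoding by binary representations. Our main construction applies the second inside small blocks and a randomized form of the first across blocks. For exact scores and predictions of resolution $1/Q$, \citet{aggarwal2021} use $\Theta(1+n\ln Q/\sqrt Q)$ queries. Their lower bound is specific to their construction, and Theorem~\ref{thm:exact} gives the smaller optimum over all adversaries.

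Our question is also related to two problems of Erd\H{o}s. With arbitrary real predictions, separating the scores is a distinct subset sums problem, and the lower bound in Theorem~\ref{thm:sharp} is the second moment argument of Erd\H{o}s and Moser \citep{erdos1956}. With exact scores, it is a distinct subset products problem. \citet{erdos1966} showed that at most $\pi(Q)+O(\pi(\sqrt Q))$ integers up to $Q$ can have distinct subset products, and his examples already use several powers of each prime. \citet{raghavan2025} found the second-order term. The proof of Theorem~\ref{thm:exact}(a) adapts Raghavan's cycle removal from integers to fractions. Neither paper bounds the gaps between products.

\subsection{Log-Loss Metric}
We first fix the metric and the meaning of precision.

\begin{definition}[Log-Loss and separation]
A prediction matrix $\x=(x_{i,c})$ has $n$ rows, each a positive probability vector on the classes $0,\dots,K-1$. Its Log-Loss on a labeling $\ell$ is $LL(\x,\ell)=-\frac1n\sum_i\ln x_{i,\ell_i}$. Its separation at $\ell$ is $\Delta_\ell(\x)=\min_{\ell'\ne\ell}|LL(\x,\ell)-LL(\x,\ell')|$, and $\Delta(\x)=\min_\ell\Delta_\ell(\x)$. A $P$-bit oracle returns any number within $2^{-P}$ of $LL(\x,\ell)$.
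\end{definition}

A 1-1 correspondence means $\Delta(\x)>0$. This forces the $n$ rows to be distinct, so predictions need $\Omega(\log n)$ bits. If $\Delta_\ell(\x)>2^{1-P}$, then $\ell$ is the labeling whose score is nearest to the oracle's answer. For $K=2$ we write $x_i=x_{i,1}$, and then
\begin{equation}\label{eq:linear}
n\big(LL(\x,\ell')-LL(\x,\ell)\big)=\sum_i(\ell_i-\ell'_i)\ln\frac{x_i}{1-x_i}.
\end{equation}

Suppose all predictions are at least $2^{-B}$, with $B,P\ge1$. The scores lie in $[0,B]$, so an oracle that rounds to the nearest multiple of $2^{1-P}$ has at most $B2^{P+1}$ answers. Once its coins are fixed, an adversary making $M$ adaptive queries is correct on at most $(B2^{P+1})^M$ labelings. Success with probability $1/2$ on every labeling therefore requires
\begin{equation}\label{eq:count}
M(P+\log_2B+1)\ge n\log_2K-1.
\end{equation}

We write $|d|$ for the number of non-zero entries of a vector $d$, and $\pi$ for the prime counting function. Implied constants may depend on parameters declared fixed. Two elementary facts will recur.
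\begin{enumerate}
\item[(F1)] Distinct positive integers $U,V\le T$ satisfy $|\ln U-\ln V|>1/T$.
\item[(F2)] For fixed $H$, there are $e^{o(n)}$ vectors $d\in\{-H,\dots,H\}^n$ with $|d|=O(n/\ln n)$.
\end{enumerate}

\section{Algorithms for Exact Inference using Rounded Log-Loss Scores}
This section gives three single-query attacks with predictions of $O(\log n)$ bits.

\subsection{Inference using Powers of Random Primes}
Applying (F1) to a product of $n$ primes costs $\Theta(n\log n)$ bits. When the primes are random, it is enough to apply it to $O(n/\log n)$ of them and condition on the rest. A union bound over all $3^n$ differences of binary labelings would then cost $n\log_23$ bits. To reach $n$ bits, we let each block of $h$ datapoints share one prime, so that a block has fewer than $2^{h+1}$ differences rather than $3^h$. Algorithm~\ref{alg:main} does this for any number of classes.

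\begin{algorithm}[t]
\textbf{Input:} a prediction matrix $\vv$ and $\varepsilon\in(0,1]$.\\
Let $h=\lceil8/\varepsilon\rceil$, $s=\lceil24/\varepsilon\rceil$, $m=\lceil n/h\rceil$, $G=\lceil n^{2/3}\rceil$ and $t_{i,c}=1+\lfloor Gv_{i,c}\rfloor$.\\
Split $(n^s,2n^s]$ into $n$ equal intervals, and let $(R,R+n^{s-1}]$ be one with the most primes. Draw $p_1,\dots,p_m$ independently and uniformly from its primes.\\
For $i=(u-1)h+j+1$ with $0\le j<h$, let row $i$ of $\x$ be proportional to the weights $t_{i,c}\,(p_u/R)^{cK^j}$, $c=0,\dots,K-1$.\\
Query $\x$ and return the labeling with the nearest score.
\caption{Inference using Powers of Random Primes}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $K\ge2$ and $\varepsilon\in(0,1]$. There is a constant $C$ such that the following holds for all large $n$ and every $\vv$. The entries of the matrix $\x$ in Algorithm~\ref{alg:main} have denominators at most $n^C$ and differ from those of $\vv$ by at most $n^{-1/2}$. With probability at least $1-1/n$,
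\[\Delta(\x)\ge K^{-(1+\varepsilon)n}.\]
Conversely, every matrix with denominators at most $n^C$ has $\Delta\le C\ln n/(K^n-1)$.
\end{theorem}

\begin{proof}
The converse holds because the $K^n$ scores lie in $[0,C\ln n]$.

Put $H=K^h$. By the Prime Number Theorem, the chosen interval contains at least $n^{s-2}$ primes. All of them are at most $n^{s+1}$. Every exponent $cK^j$ is less than $H$, so multiplying the weights of a row by $R^H$ gives integers with sum at most $K(G+1)n^{(s+1)H}$. We may thus take $C=(s+1)H+1$. Since $1<p_u/R\le1+1/n$, each weight is $Gv_{i,c}+O(1)$. Hence $x_{i,c}=v_{i,c}+O(n^{-2/3})$.

For $\ell\ne\ell'$, the normalizing factors of the rows cancel, and
\[L:=n\big(LL(\x,\ell')-LL(\x,\ell)\big)=\ln\tau+\sum_{u=1}^m d_u\ln\frac{p_u}{R}.\]
Here $\tau=\prod_i t_{i,\ell_i}/t_{i,\ell'_i}$, and $d_u=\sum(\ell_i-\ell'_i)K^j$, summed over the datapoints $i=(u-1)h+j+1$ of block $u$. We have $-H<d_u<H$. By uniqueness of base-$K$ representations, $d_u=0$ exactly when $\ell$ and $\ell'$ agree on block $u$. The pair $(\tau,d)$ does not depend on the primes. Also, $\tau$ is a product of powers of $1,\dots,G+1$ with exponents in $[-n,n]$, so it takes at most $(2n+1)^{G+1}=e^{o(n)}$ values. Set
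\[\lambda=(1+\varepsilon/2)\ln K,\qquad \delta=\tfrac12e^{-\lambda n},\qquad k=\Big\lfloor\frac{\lambda n}{(s+1)\ln n}\Big\rfloor,\]
and call $(\tau,d)$ \emph{bad} if $|L|\le\delta$.

We claim that if $r\le k$ coordinates of $d$ share a non-zero value, then
\begin{equation}\label{eq:smallball}
\Pr[(\tau,d)\text{ is bad}]\le n^{-(s-3)r}.
\end{equation}
Condition on the other primes, and let $N$ be the product of these $r$ primes. Being bad confines $\ln N$ to a fixed interval of length at most $2\delta=e^{-\lambda n}$. Since $N\le n^{(s+1)k}\le e^{\lambda n}$, (F1) leaves at most one value of $N$. By unique factorization, at most $r!\le n^r$ tuples have this product. Each has probability at most $n^{-(s-2)r}$, which proves~\eqref{eq:smallball}. We now split the pairs by $|d|$.

\emph{Case 1: $|d|\le k/(2H)$.} The primes are distinct except with probability at most $n^{4-s}$. When they are distinct, $e^L\ne1$, because a prime $p_u$ with $d_u\ne0$ exceeds $R$ and every $t_{i,c}$. Only blocks with $d_u\neq0$ contribute to the fraction $e^L$. Each contributes a factor of at most $(G+1)^hn^{(s+1)H}\le n^{2(s+1)H}$ to its numerator and to its denominator. Both are therefore at most $n^{(s+1)k}\le e^{\lambda n}$, and (F1) shows that no such pair is bad.

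\emph{Case 2: $k/(2H)<|d|<2Hk$.} There are fewer than $2H$ non-zero values, so $\lceil k/(4H^2)\rceil$ coordinates share one. By~\eqref{eq:smallball}, each pair is bad with probability $e^{-\Omega(n)}$. By (F2), there are $e^{o(n)}$ pairs.

\emph{Case 3: $|d|\ge2Hk$.} Now $k$ coordinates share a non-zero value. Since
\[\frac{s-3}{s+1}\Big(1+\frac\varepsilon2\Big)\ge\Big(1-\frac\varepsilon6\Big)\Big(1+\frac\varepsilon2\Big)\ge1+\frac\varepsilon4,\]
each pair is bad with probability at most $K^{-(1+\varepsilon/4)n+o(n)}$. The number of pairs is at most $(2H)^me^{o(n)}\le K^{(1+\varepsilon/8)n+o(n)}$.

Altogether, a bad pair exists with probability at most $n^{4-s}+e^{-\Omega(n)}\le1/n$. If there is none, then $\Delta(\x)\ge\delta/n\ge K^{-(1+\varepsilon)n}$.
\end{proof}

To illustrate one block, take $K=h=2$, a uniform $\vv$, $R=100$ and $p=101$. The two predictions are $101/201$ and $10201/20201$. The four labelings lower the total loss by $0$, $1$, $2$ or $3$ times $\ln1.01$, so there are seven differences to control instead of nine.

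\subsection{Inference at the Optimal Precision}
For a randomized adversary, the loss of $\varepsilon n$ bits can be removed. We need the \emph{quasi-Riemann hypothesis}, which says that for some $\theta\in[1/2,1)$ the function $\zeta(z)$ has no zeros with $\Re z>\theta$. A proof with $\theta=7/8$ is given in a recent preprint \citep{openai2026}. We have not verified that proof, so we keep the statement as a hypothesis.

\begin{algorithm}[t]
Let $\kappa=(1-\theta)/2$, $X=n^{\lceil6/\kappa\rceil}$ and $W(u)=\max(0,1-|u|)$. Draw primes $p_1,\dots,p_n$ independently, taking $p$ with probability proportional to $W(\ln(p/X))\,(\ln p)/p$.\\
Query $x_i=p_i/(p_i+X)$ and return the labeling with the nearest score.
\caption{Inference using Smoothly Weighted Primes}
\label{alg:sharp}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Let $K=2$ and let $n$ be large.
\begin{enumerate}
\item[(a)] Assume the quasi-Riemann hypothesis. Let $P=n+\frac12\log_2n+r$ with $0\le r\le n$. For every labeling and every $P$-bit oracle, Algorithm~\ref{alg:sharp} fails with probability $O(2^{-r}+n^{-2})$. Its predictions lie in $[1/4,3/4]$ and have denominators $n^{O(1)}$.
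\item[(b)] Fix $\eta\in(0,1/2)$. If an adversary making one query in $[\eta,1-\eta]^n$ succeeds with probability at least $1/2$ for every labeling and every $P$-bit oracle, then $P\ge n+\frac12\log_2n-O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The log-odds are $w_i=\ln(p_i/X)\in(-1,1)$, which gives the claims about the predictions. We first bound $g(t)=\mathbb{E}\,e^{\mathrm{i}tw_1}$. The entire function
\[F(z)=\int W(u)e^{zu}\,du=\frac{e^z+e^{-z}-2}{z^2}\]
is $O(1/(1+|\Im z|^2))$ for $|\Re z|\le1$. With $\Lambda$ the von Mangoldt function, Mellin inversion gives
\[S(t):=\sum_{N\ge1}\frac{\Lambda(N)}{N}W\Big(\ln\frac NX\Big)\Big(\frac NX\Big)^{\mathrm{i}t}
=\frac1{2\pi\mathrm{i}}\int_{\Re z=1}-\frac{\zeta'}{\zeta}(1+z)\,F(z+\mathrm{i}t)\,X^z\,dz.\]
For $|\Re z|\le1$ we have
\[\frac{\zeta'}{\zeta}(1+z)=-\frac1z+\sum_{|\Im\rho-\Im z|\le1}\frac1{1+z-\rho}+O(\ln(2+|\Im z|)),\]
where the sum over non-trivial zeros $\rho$ has $O(\ln(2+|\Im z|))$ terms \citep[Lemma~12.1 and Theorem~10.13]{mv2007}. By hypothesis, each term has modulus at most $1/\kappa$ when $\Re z\ge-\kappa$. Moving the contour to $\Re z=-\kappa$ crosses only the pole at $0$, and so
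\[S(t)=F(\mathrm{i}t)+O\big(X^{-\kappa}\ln(2+|t|)\big).\]
Proper prime powers contribute $O(X^{-1/2})$ to $S(t)$. For $|t|\le4^n$, the sum over primes alone is therefore $F(\mathrm{i}t)+O(n^{-5})$. Dividing by its value $1+O(n^{-5})$ at $t=0$ gives
\[|g(t)|\le F(\mathrm{i}t)+n^{-4}\qquad(|t|\le4^n).\]
Here $F(\mathrm{i}t)=(2-2\cos t)/t^2$ is non-negative, at most $e^{-\Omega(t^2)}$ for $|t|\le4$, and at most $4/t^2$ elsewhere. Hence $\int F(\mathrm{i}t)^j\,dt=O(j^{-1/2})$ for $j\ge1$. Distinguishing whether $F(\mathrm{i}t)\ge n^{-3}$, we also get $|g(t)|^j\le eF(\mathrm{i}t)^j+(2n^{-3})^j$ for $j\le n$ and $|t|\le4^n$.

Let $\delta=2n2^{-P}=2^{1-r-n}\sqrt n$, so that $1/\delta\le4^n$. The inequality of \citet{esseen1966} states that every real random variable $L$ satisfies $\Pr[|L|\le\delta]=O\big(\delta\int_{-1/\delta}^{1/\delta}|\mathbb{E}\,e^{\mathrm{i}tL}|\,dt\big)$. Apply it to the sum~\eqref{eq:linear} for a labeling $\ell'$ that differs from $\ell$ in $j$ places. The integrand is $|g(t)|^j$, so the probability is $O(\delta j^{-1/2}+(2n^{-3})^j)$. Summing over $\ell'$,
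\[\Pr[\Delta_\ell(\x)\le2^{1-P}]=O\Big(\sum_{j=1}^n\binom nj\big(\delta j^{-1/2}+(2n^{-3})^j\big)\Big)=O\Big(\frac{\delta2^n}{\sqrt n}+n^{-2}\Big)=O(2^{-r}+n^{-2}).\]

(b) Fix the adversary's coins, let $\ell$ be uniform, and put $B=\ln(1/\eta)$. By~\eqref{eq:linear}, the score has variance at most $B^2/(4n)$. By Chebyshev's inequality, it lies within $B/\sqrt n$ of its mean with probability at least $3/4$. Rounding to multiples of $2^{1-P}$ leaves at most $B2^P/\sqrt n+2$ answers for this range. The success probability is thus at most $1/4+2^{-n}(B2^P/\sqrt n+2)$, and the claim follows.
\end{proof}

\subsection{Inference using Floating-Point Exponents}
If the curator does not clip small probabilities, decoding can be made fast. Algorithm~\ref{alg:float} predicts powers of two, which need $\log_2n+O(1)$ exponent bits and no mantissa. Each label $1$ then adds a multiple of $\ln2$ to the total loss. What remains modulo $\ln2$ is a superincreasing knapsack, which is solved greedily as in \citet{merkle1978}.

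\begin{algorithm}[t]
Query $x_i=2^{-i-1}$ and let $y$ be the answer. Put $c_i=-\ln(1-2^{-i-1})$ and $T=(ny+2^{-n-2})\bmod\ln2$.\\
For $i=1,\dots,n$: if $T\ge c_i$, output $\ell_i=0$ and subtract $c_i$ from $T$. Otherwise, output $\ell_i=1$.
\caption{Inference using Floating-Point Exponents}
\label{alg:float}
\end{algorithm}

\begin{theorem}\label{thm:float}
For $K=2$ and every $n$, the vector in Algorithm~\ref{alg:float} has $\Delta(\x)\ge2^{-n-1}/n$. If $P\ge n+\log_2n+3$, the algorithm recovers every labeling from a $P$-bit oracle in polynomial time.
\end{theorem}

\begin{proof}
Let $\mu=2^{-n-1}$, and extend the definition of $c_i$ to $c_0=\ln2$. The power series of $-\ln(1-z)$ gives $c_i\ge2c_{i+1}$ and $c_n\ge\mu$. By downward induction,
\begin{equation}\label{eq:super}
c_i-\sum_{i<j\le n}c_j\ge\mu\qquad(0\le i\le n).
\end{equation}
We have $n\,LL(\x,\ell)=Nc_0+\sum_{i:\ell_i=0}c_i$, where $N=\sum_{i:\ell_i=1}(i+1)$. For two labelings, apply~\eqref{eq:super} at $i=0$ if their values of $N$ differ, and otherwise at the first index where they differ. This proves the bound on $\Delta$.

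Next, $ny+\mu/2=n\,LL(\x,\ell)+\xi$ with $\xi\in[\mu/4,3\mu/4]$. By~\eqref{eq:super}, the number $\xi+\sum_{i:\ell_i=0}c_i$ lies in $[\mu/4,c_0-\mu/4]$, so it is the initial value of $T$. Inductively, at step $i$ we have $T\ge c_i+\mu/4$ if $\ell_i=0$, and $T\le c_i-\mu/4$ if $\ell_i=1$. Every decision has margin $\mu/4$, so $O(n)$-bit arithmetic suffices.
\end{proof}

For example, let $\x=[1/4,1/8]$. On the labelings $[0,0]$, $[0,1]$, $[1,0]$ and $[1,1]$, the value of $2LL$ modulo $\ln2$ is about $0.421$, $0.288$, $0.134$ and $0$, respectively.

\section{Adapting to Fixed Precision Arithmetic}
We now let the curator fix the length of the score, the format of the predictions, or the length of the predictions.

\subsection{Short Scores}
When the score is too short to hold all the labels, almost all of its bits can still be used. Log-odds in geometric progression need $\Omega(P)$ bits per prediction to achieve this. Theorem~\ref{thm:main} needs $O(\log P)$.

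\begin{corollary}\label{cor:queries}
Fix $K\ge2$ and $\varepsilon\in(0,1]$. There is a constant $C$ such that, for large $n$ and $P\ge C\log_2n$, all labels are determined by $\lceil(1+\varepsilon)n\log_2K/P\rceil$ non-adaptive queries to a $P$-bit oracle, with denominators at most $P^C$. Any adversary using such denominators needs $(1-o(1))n\log_2K/P$ queries.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/2$ to $n'=\lceil P/((1+\varepsilon)\log_2K)\rceil$ datapoints. Split the dataset into $\lceil n/n'\rceil$ groups of size at most $n'$. Each query uses rows of the resulting matrix on one group and uniform predictions elsewhere. Labelings that differ on that group have scores at least $K^{-(1+\varepsilon/2)n'}/n$ apart. This exceeds $2^{1-P}$ when $C$ is large. The lower bound is~\eqref{eq:count} with $B=C\log_2P$.
\end{proof}

\subsection{Fixed-Point Predictions}
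For the rest of this section, let $K=2$. Suppose every prediction must be a multiple $a/Q$ of $1/Q$, for instance with $Q$ a power of $2$ or $10$. In the odds $a/(Q-a)$, the numerator and denominator now vary together, which would double the cost of (F1). We avoid this by choosing $a$ to be $Y$-\emph{smooth}, that is, free of prime factors above $Y$. Products of the numerators then take few values. The $Z$-\emph{smooth part} of an integer is its largest $Z$-smooth divisor.

\begin{algorithm}[t]
\textbf{Input:} $\vv\in[0,1]^n$, $\varepsilon\in(0,1]$, $\gamma\in(0,1/2]$, and an integer $Q\in[n^{s^2},n^{s^2+1}]$, where $s=\lceil24/\varepsilon\rceil$.\\
Let $Y=\sqrt n$ and $Z=n^s$. Let $J_i=(v_i+\gamma/4,v_i+\gamma/2]$ if $v_i\le1/2$, and $J_i=(v_i-\gamma/2,v_i-\gamma/4]$ otherwise.\\
Let $A_i$ be the set of $Y$-smooth integers $a$ with $a/Q\in J_i$ such that the $Z$-smooth part of $Q-a$ is at most $Z^2$. Draw $a_i\in A_i$ independently and uniformly.\\
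Query $x_i=a_i/Q$ and return the labeling with the nearest score.
\caption{Inference using Smooth Numerators}
\label{alg:grid}
\end{algorithm}

\begin{theorem}\label{thm:grid}
Fix $\varepsilon$ and $\gamma$, and let $n$ be large. Algorithm~\ref{alg:grid} has $|x_i-v_i|\le\gamma$ for all $i$. For each labeling $\ell$, with probability at least $1-1/n$, it has $\Delta_\ell(\x)\ge2^{-(1+\varepsilon)n}$. With probability at least $1-1/n$, it also has $\Delta(\x)\ge3^{-(1+\varepsilon)n}$.
\end{theorem}

We use two known estimates. Let $\Psi(t,Y)$ count the $Y$-smooth integers up to $t$. Let $\Psi_q(t,Y)$ count those coprime to $q$, and $\Psi(t,Y;q,b)$ those congruent to $b$ modulo $q$. For fixed $U$, uniformly in $t^{1/U}\le Y\le t$ as $t\to\infty$,
\begin{gather}
\Psi(t,Y)=\big(\varrho(\ln t/\ln Y)+o(1)\big)\,t,\label{eq:dickman}\\
\sum_{q\le t^{1/3}}\ \max_{\gcd(b,q)=1}\Big|\Psi(t,Y;q,b)-\frac{\Psi_q(t,Y)}{\varphi(q)}\Big|=O\Big(\frac t{\ln^2t}\Big).\label{eq:bv}
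\end{gather}
Here $\varphi$ is Euler's function, and $\varrho$ is Dickman's function, which is positive and continuous. For~\eqref{eq:dickman}, see \citet[Section~7.1]{mv2007}. For~\eqref{eq:bv}, see \citet{ft1996} or \citet[Theorem~1]{harper2012}.

\begin{lemma}\label{lem:smooth}
There is $\alpha=\alpha(\varepsilon,\gamma)>0$ such that $|A_i|\ge\alpha Q$ for all $i$ and all large $n$.
\end{lemma}

\begin{proof}
Let $S$ be the set of $Y$-smooth $a$ with $a/Q\in J_i$. The interval $J_i\subseteq[\gamma/4,1-\gamma/4]$ has length $\gamma/4$, and $\ln Q/\ln Y$ is bounded. So~\eqref{eq:dickman} gives $|S|\ge3\alpha Q$ for some constant $\alpha>0$. Take $a$ uniform in $S$, and let $f$ be the logarithm of the $Z$-smooth part of $Q-a$. Then
\[\mathbb{E}f=\sum_{p\le Z}\sum_{j\ge1}\Pr[\,p^j\text{ divides }Q-a\,]\ln p.\]
Each probability is at most $(Q/p^j)/|S|=O(p^{-j})$. The terms with $j\ge2$ therefore total $O(1)$. Those with $j=1$ and $p\mid Q$ total $O(\sum_{p\mid Q}(\ln p)/p)=O(\ln\ln Q)$, as one sees by splitting the sum at $p=\ln Q$.

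For $p\nmid Q$, apply~\eqref{eq:bv} at both endpoints of $QJ_i$, noting that $Z\le(\gamma Q/4)^{1/3}$. At most $|S|/(p-1)+E_p$ members of $S$ are congruent to $Q$ modulo $p$, where $E_p\ge0$ and $\sum_{p\le Z}E_p=O(Q/\ln^2Q)$. By Mertens' estimate, these terms total at most $\ln Z+O(1)$. Thus $\mathbb{E}f\le(1+o(1))\ln Z$. Markov's inequality gives $f\le2\ln Z$ on at least a third of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
The bound on $|x_i-v_i|$ is immediate. Put $b_i=Q-a_i$ and $L_d=\sum_id_i\ln(a_i/b_i)$. By~\eqref{eq:linear}, we must bound $|L_d|$ from below on a fixed family of at most $\beta^n$ non-zero vectors $d\in\{-1,0,1\}^n$, where $\beta=2$ for $\Delta_\ell$ and $\beta=3$ for $\Delta$. Set $\lambda=(1+\varepsilon/2)\ln\beta$, $\delta=\frac12e^{-\lambda n}$ and $k=\lfloor\lambda n/\ln Q\rfloor$. Call $d$ bad if $|L_d|\le\delta$.

Suppose $d$ has the same non-zero value on a set $I$ of $r\le k$ coordinates, and condition on the $a_i$ outside $I$. The product $\prod_{i\in I}a_i$ is $Y$-smooth and at most $Q^n$, so it takes at most $(1+n\log_2Q)^Y=e^{o(n)}$ values. For each value, (F1) leaves at most one value of $N=\prod_{i\in I}b_i\le e^{\lambda n}$ that makes $d$ bad.

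A tuple $(b_i)_{i\in I}$ with product $N$ is determined by its $Z$-smooth parts together with an assignment to $I$ of the prime factors of $N$ above $Z$. There are at most $r\ln Q/\ln Z$ such factors, with multiplicity. So the number of tuples is at most $Z^{2r}n^{r\ln Q/\ln Z}\le Q^{3r/s}$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:gridball}
\Pr[d\text{ is bad}]\le e^{o(n)}Q^{3r/s}(\alpha Q)^{-r}\le e^{o(n)}Q^{-(1-4/s)r}.
\end{equation}

\emph{Case 1: $|d|\le k$.} Since $b_i\ge\gamma Q/4>Z^2$, its largest prime factor $q_i$ exceeds $Z$, and so divides no $a_j$. For $j\ne i$, it divides $b_j$ with probability at most $1/(\alpha Z)$. Except with probability $n^2/(\alpha Z)$, therefore, each $q_i$ divides only $b_i$. Then $e^{L_d}$ is a ratio of distinct integers at most $Q^k\le e^{\lambda n}$, and by (F1) no such $d$ is bad.

\emph{Case 2: $k<|d|<2k$.} Use~\eqref{eq:gridball} with $r=\lceil k/2\rceil$. By (F2), the total probability is $e^{-\Omega(n)}$.

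\emph{Case 3: $|d|\ge2k$.} Use~\eqref{eq:gridball} with $r=k$. Since $(1-4/s)(1+\varepsilon/2)\ge1+\varepsilon/4$, the total probability is at most $\beta^{-\varepsilon n/4+o(n)}$.

With probability at least $1-1/n$, no vector is bad. The separation is then at least $\delta/n\ge\beta^{-(1+\varepsilon)n}$.
\end{proof}

\subsection{Short Predictions}
Finally, let the scores be exact, as in the twin-prime theorem of \citet{aggarwal2020}, and let the denominators be the only limit. The next theorem determines how far any such construction can go.

\begin{theorem}\label{thm:exact}
Let $Q$ be large and even. The following hold both when predictions must be multiples of $1/Q$ and when they may be any fractions with denominators at most $Q$.
\begin{enumerate}
\item[(a)] The largest $n$ for which some $\x$ has $\Delta(\x)>0$ is $\pi(Q)+O(\sqrt Q\ln Q)$.
\item[(b)] The optimal number of exact queries for $n$ labels is $\Theta(1+\nu/\ln(2+\nu))$, where $\nu=n/\pi(Q)$. The upper bound is non-adaptive, and the lower bound holds for adaptive randomized adversaries.
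\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The attacks.} At least $\pi(Q)-\pi(\sqrt Q)-1$ primes $p\in(\sqrt Q,Q)$ do not divide $Q$. To each, assign the prediction $p\lfloor Q/p\rfloor/Q$. Its odds are $o_p=p\lfloor Q/p\rfloor/(Q\bmod p)$. Both $\lfloor Q/p\rfloor$ and $Q\bmod p$ are less than $p$, so $p$ is the largest prime in $o_p$ and has exponent one.

Consider a query made of these predictions and of $1/2$. Its score determines $\prod_po_p^{m_p}$, where $m_p$ counts the labels $1$ among the datapoints with odds $o_p$. Working down from the largest prime recovers every $m_p$. Using each prime once gives the attack in (a).

For (b), split the dataset into groups of size at most $\lceil2\nu\rceil$, one for each prime. A query then counts the labels $1$ in a chosen subset of every group at once. The labels of $N\ge2$ points are determined by such counts on $O(N/\ln N)$ fixed subsets \citep{lindstrom1965,cantor1966}. This gives the upper bound.

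\emph{The limit in (a).} Write $x_i=a_i/(a_i+b_i)$ with positive integers $a_i,b_i<Q$, and suppose $\Delta(\x)>0$. The predictions are distinct, so $n\le Q^2$. Call a prime large if it lies in $(\sqrt Q,Q)$. Each $a_i$ and each $b_i$ has at most one large prime factor, counted with multiplicity. Form a multigraph on the large primes and one extra vertex. Edge $i$ joins the large prime of $a_i$ to that of $b_i$, with the extra vertex replacing a missing prime. There are at most $\pi(Q)$ vertices.

Traversing a cycle gives signs $d_i=\pm1$ on its edges such that $\prod(a_i/b_i)^{d_i}$ contains no large prime. Given $T$ edge-disjoint cycles, the $2^T$ subset products of these fractions are distinct. Otherwise some non-zero $d\in\{-1,0,1\}^n$ would make~\eqref{eq:linear} vanish. Hence $2^T\le(1+2n\log_2Q)^{\pi(\sqrt Q)}$, and so $T=O(\sqrt Q)$.

We now argue as in \citet{erdosposa1962}. Repeatedly delete a vertex of degree at most one, or replace a loopless vertex of degree two and its edges by a single edge. Neither step decreases the number of edges minus the number of vertices. If neither applies and the graph is non-empty, it has a loop or minimum degree at least three. Breadth-first search then finds a cycle of length $O(\ln Q)$. Delete its edges and continue until the graph is empty. The deleted cycles correspond to edge-disjoint cycles of the original graph. Therefore $n\le\pi(Q)+O(\sqrt Q\ln Q)$.

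\emph{The limit in (b).} For any query, the score is determined by the prime exponents of $\prod_i(a_i/b_i)^{\ell_i}$. The exponent of a large prime takes at most $1+\deg p$ values, where the degrees in the multigraph sum to at most $2n$. Every other exponent takes at most $1+n\log_2Q$ values. By the inequality of arithmetic and geometric means, the number of scores is at most
\[(1+2\nu)^{\pi(Q)}(1+n\log_2Q)^{\sqrt Q}=e^{O(\pi(Q)\ln(2+\nu))}.\]
The counting argument for~\eqref{eq:count} now shows that $\Omega(\nu/\ln(2+\nu))$ queries are needed.
\end{proof}

For example, $Q=16$ gives the primes $5,7,11,13$ and the vector $\x=[15,14,11,13]/16$. Its odds are $15$, $7$, $11/5$ and $13/3$. If the score shows that their product over the labels $1$ is $33$, we remove $11/5$ and then $15$, and find the labeling $[1,0,1,0]$.

\section{Exact Membership Inference Attacks using a Rounded Oracle}
In a membership inference attack \citep{shokri2017}, the label of a datapoint records whether it was used to train a model. \citet{aggarwal2020} observed that an auditor who reports the Log-Loss of the adversary's guesses acts as an oracle for these labels. Our results apply to that setting with $K=2$, and they limit what the auditor gains by screening queries.

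Requiring short predictions, clipping them, and requiring them to be close to those of an honest attack model are all compatible with Theorems~\ref{thm:main} and~\ref{thm:grid}. Against an adversary with unbounded computation, one answer still reveals almost one membership per reported bit. By~\eqref{eq:count}, keeping the total number of reported bits well below $n$ does prevent full recovery, although it need not protect any particular person.

\section{Conclusion and Future Work}
We have shown that single-query label inference needs neither long predictions nor a score much longer than the labels. Logarithmically many bits per prediction give the optimal exponent of separation, close to any prescribed predictions.

Three questions remain open. Can clipped predictions of $O(\log n)$ bits be decoded in polynomial time from $O(n)$ bits of one score? Can the base $3$ in the last claim of Theorem~\ref{thm:grid} be lowered to $2$? Finally, the constant $C$ in Theorem~\ref{thm:main} is exponential in $1/\varepsilon$, so the result is asymptotic rather than practical. We do not know whether one fixed $C$ can separate all scores by $K^{-n-o(n)}$.

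\end{document}
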